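# THE GRADIENT METHOD IN A BOUNDED REGION: A LOGARITHMIC GAIN IN THE PLANE AND NONE IN THREE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

Let $f$ be a differentiable function on the Euclidean space $\mathbb R^d$, with gradient $h$. Write $f^*=\inf f$ and $\varphi=f-f^*$. We consider its minimisation by the method

$$x^{n+1}=x^n-\alpha_nh(x^n). \tag{1}$$

Polyak [1] studied this method in Hilbert space under the conditions

$$\|h(x+y)-h(x)\|\le R\|y\|, \tag{A}$$

$$f^*>-\infty, \tag{B}$$

$$\|h(x)\|^2\ge 2r\varphi(x),\qquad r>0. \tag{C}$$

We put $\kappa=R/r$ and assume $\kappa\ge3$. If (A) holds and

$$\theta/R\le\alpha_n\le(2-\theta)/R,\qquad 0<\theta\le1, \tag{2}$$

then

$$f(x^n)-f(x^{n+1})\ge\frac{\theta}{2R}\|h(x^n)\|^2. \tag{3}$$

Steepest descent with exact line search also satisfies (3), with $\theta=1$. Three estimates for the method (1), (2) follow, none of which involves the dimension.

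1. If (A) holds and the set $\{f\le f(x^0)\}$ lies in a ball of radius $\rho$, then $\|h(x^n)\|\ge\varepsilon$ for at most $4\nu^2/\theta$ indices $n$, where $\nu=R\rho/\varepsilon$.

2. Under (A), (B), (C) the sequence converges to a minimum point $x^*$. Its length $\mathcal L=\sum\|x^{n+1}-x^n\|$ and its diameter $D$ satisfy $D\le\mathcal L\le2D\sqrt\kappa/\theta$ (see [2], [3] and (8) below). It is by estimating the length that Theorems 5 and 9 of [1] confine the trajectory to a ball.

3. Under the same conditions $\varphi(x^n)\le(1-\theta/\kappa)^n\varphi(x^0)$. One might hope for a better ratio when the level sets are known to be small, that is, when

$$\varphi(x)\ge\tfrac m2\|x-x^*\|^2 \tag{E}$$

with $m$ much larger than $r$. Necessarily $m\le R$.

We shall find the exact worst-case order of all three quantities in every fixed dimension $d\ge2$, for fixed $\theta$, for large $\nu$ and $\kappa$, and for $m$ at most a small fixed multiple of $R$. For $d\ge3$ none of the three orders can be improved. For $d=2$ the number of steps, the ratio $\mathcal L/D$ and the exponent of the geometric progression have the orders

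$$\frac{\nu^2}{\ln^2\nu},\qquad\frac{\sqrt\kappa}{\ln\kappa},\qquad\frac1\kappa\Big(1+\frac mR\ln^2\kappa\Big).$$

The closest earlier work is that of Gupta, Balakrishnan and Ramdas [3]. They compare $\mathcal L$ with the distance from $x^0$ to the set of minimum points. They obtain an upper bound of order $\sqrt\kappa$ and, up to logarithms, the lower bound $\min\{\sqrt d,\kappa^{1/4}\}$. That distance is at most $D$, so our lower bounds apply to their ratio too. Our planar upper bound is asserted only for $D$. For gradient flows of quasiconvex functions, $\mathcal L/D$ is bounded in terms of $d$ alone [4].

The exponent 2 in the first estimate was shown to be exact in [5] when only the initial value of $\varphi$ is bounded, but the iterates there go to infinity. The ratio in the third estimate, without (E), is refined in [6]. Lower bounds for arbitrary methods are given in [7] under (C) in high dimension, and in [8], [9] for stationary points in fixed dimension. Bounds for arbitrary methods cannot give our bound on the number of steps, since in a bounded region a preliminary grid search lowers the exponent from 2 to $2d/(d+2)$ [10].

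Our approach is through Sard's theorem: a slow trajectory requires many values of $f$ to be taken where the gradient is small. Whitney [11] constructed functions which are not constant on an arc of critical points. In the plane, (A) excludes this, because the critical values then have measure zero (Bates [12]). Yomdin's estimates [13] for nearly critical values give no decay at this borderline smoothness. We begin by finding the rate of decay.

Below, $c$ and $C$ are positive constants which depend only on $d$ and may change from line to line. We write $a\asymp b$ for $cb\le a\le Cb$, and $|\cdot|$ for the Lebesgue measure of a set.

**Theorem 1.** Let $d=2$ and let (A) hold. Suppose that $\|h\|\le\varepsilon$ on a compact set $Z$ contained in a disc of radius $\rho$, and that $\nu=R\rho/\varepsilon\ge1$. Then

$$|f(Z)|\le\frac{CR\rho^2}{\ln^2 2\nu}. \tag{4}$$

*Proof.* Replacing $f$ by $R\varepsilon^{-2}f(\varepsilon x/R)$, we may take $R=\varepsilon=1$ and $\rho=\nu$. Put $V=f(Z)$ and $\delta(x)=1+\operatorname{dist}(x,Z)$. Then $\|h\|\le\delta$, and $\delta$ has Lipschitz constant 1. For a bounded interval $I$ put

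$$\Omega_j(I)=\{x:\ \operatorname{dist}(f(x),I)\le4^j,\ \ \delta(x)\le2^j\}.$$

We prove that for $j=1,2,4,8,\dots$ and every $I$,

$$|\Omega_j(I)|\ge(j/192)^2\,|V\cap I|. \tag{5}$$

For $j=1$, take a maximal set of points of $Z\cap f^{-1}(I)$ with mutual distances at least 2, and let $N$ be their number. The open unit discs about them are disjoint and lie in $\Omega_1(I)$. The discs of radius 2 cover $Z\cap f^{-1}(I)$, and in each of them $f$ differs from its value at the centre by at most 4. Hence $|\Omega_1(I)|\ge\pi N$ and $|V\cap I|\le8N$, which gives (5).

Suppose (5) holds for $j$. Let $s=2^i$, where $j\le i<2j$. Cut $I$ into consecutive intervals $I'$ of length $s^2$, the last possibly shorter. Let $\zeta$ equal 1 on $[0,1]$, equal 0 on $[2,\infty)$, and be linear in between. For each $I'$ put

$$u(x)=\zeta\big(s^{-2}\operatorname{dist}(f(x),I')\big)\,\zeta\big(\delta(x)/s\big).$$

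This is a Lipschitz function with compact support, equal to 1 on $\Omega_j(I')$. Since $|V\cap I'|\le s^2$,

$$\|u\|_{L^2}\ge\frac j{192}|V\cap I'|^{1/2}\ge\frac j{192\,s}|V\cap I'|.$$

The second factor of $u$ varies only where $\delta\ge s$. Therefore $\|\nabla u\|\le2\delta/s^2$ almost everywhere. The planar Sobolev inequality $\|u\|_{L^2}\le\|\nabla u\|_{L^1}$ now gives

$$\frac j{192}|V\cap I'|\le2\int_{\{\operatorname{dist}(f,I')\le2s^2,\ \delta\le2s\}}\frac\delta s\,dx.$$

These domains of integration lie in $\Omega_{2j}(I)$, and for fixed $s$ no point belongs to more than six of them. Sum over $I'$, and then over the $j$ values of $s$. At any point the sum of $\delta/s$ over the powers of two $s\ge\delta/2$ is at most 4. Thus

$$\frac{j^2}{192}|V\cap I|\le48\,|\Omega_{2j}(I)|,$$

which is (5) for $2j$.

Finally, take $I\supset V$ and the largest power of two $j$ for which $2^j\le2\nu$. Then $2j>\log_22\nu$, and $\Omega_j(I)$ lies in a disc of radius $3\nu$. So (4) follows from (5).

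We apply this theorem to the three estimates in turn.

**Theorem 2.** Let $d=2$, let (A) hold, and let $x^n$ be any sequence satisfying (3). If $\nu=R\rho/\varepsilon\ge1$, the number of indices for which $x^n$ lies in a given disc of radius $\rho$ and $\|h(x^n)\|\ge\varepsilon$ is at most

$$\frac{C\nu^2}{\theta\ln^22\nu}.$$

*Proof.* For $s\le R\rho$ let $N_s$ be the number of indices for which $x^n$ is in the disc and $s\le\|h(x^n)\|<2s$. For such an index consider the segment $x^n-\alpha h(x^n)$, $0\le\alpha\le1/R$. It lies in the concentric disc of radius $4\rho$, and $\|h\|\le4s$ on it. On this segment $f$ takes every value between $f(x^n)-\theta s^2/(2R)$ and $f(x^n)$. By (3) these intervals of values do not overlap. Theorem 1 therefore gives

$$N_s\le\frac{C(R\rho/s)^2}{\theta\ln^2(2R\rho/s)}. \tag{6}$$

For $p=1$ and $p=2$ we have the elementary inequality

$$\sum_{k\ge0,\ 2^k\le\nu}\frac{(2^{-k}\nu)^p}{\ln^2(2^{1-k}\nu)}\le\frac{C\nu^p}{\ln^22\nu}. \tag{7}$$

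Summing (6) over $s=2^k\varepsilon$ thus accounts for all indices with $\varepsilon\le\|h(x^n)\|\le R\rho$.

Take any finite set of the remaining indices, and let $G>R\rho$ be the least norm of the gradient among them. Then $\|h\|\le3G$ in the disc, so the oscillation of $f$ there is at most $6G\rho\le6G^2/R$. By (3) the set has at most $1+12/\theta$ elements.

**Theorem 3.** Let $d=2$ and let (A), (B), (C) hold. Then for the method (1), (2)

$$\mathcal L\le\frac{C}{\theta}\,\frac{\sqrt\kappa}{\ln\kappa}\,D.$$

*Proof.* We first recall the usual estimate of the length [2], [3]. By (A) and (2), a step lowers $\varphi$ by at least $\frac12\theta\alpha_n\|h(x^n)\|^2$. With (C) this gives

$$\sqrt{\varphi(x^n)}-\sqrt{\varphi(x^{n+1})}\ge\tfrac14\theta\sqrt{2r}\,\|x^{n+1}-x^n\|,$$

and hence

$$\sum_{k\ge n}\|x^{k+1}-x^k\|\le\frac4\theta\sqrt{\frac{\varphi(x^n)}{2r}}\le\frac{2\|h(x^n)\|}{\theta r}. \tag{8}$$

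The sequence lies in the disc of radius $\rho=D$ about its limit, so $\|h(x^n)\|\le RD$. Put $\nu=\sqrt\kappa\ln\kappa$ and $\varepsilon=RD/\nu$. Each step counted in $N_s$ has length at most $4s/R$. By (6) and (7), the steps with $\|h(x^n)\|\ge\varepsilon$ have total length at most $CD\nu/(\theta\ln^22\nu)$. By (8), the length after the first index with $\|h(x^n)\|<\varepsilon$ is at most $2D\kappa/(\theta\nu)$. Both bounds have the required order.

Put

$$\omega_2=\frac1\kappa\Big(1+\frac mR\ln^2\kappa\Big),\qquad\omega_d=\frac1\kappa\quad(d\ge3).$$

**Theorem 4.** Let $d=2$ and let (A), (B), (C), (E) hold. Then for any sequence satisfying (3)

$$\varphi(x^n)\le2\varphi(x^0)\,e^{-c\theta\omega_2n}.$$

*Proof.* Fix $v>0$. The points with $v/2<\varphi\le v$ lie in a disc of radius $\rho=\sqrt{2v/m}$, and at these points $\|h\|\ge\varepsilon=\sqrt{rv}$. Here $\nu^2=2\kappa R/m\ge\kappa$. By Theorem 2 at most $C\kappa R/(\theta m\ln^2\kappa)$ terms of the sequence are among these points. By (3) their number is also at most $1+\kappa/\theta$. Hence $\varphi$ is halved within every $C/(\theta\omega_2)$ steps.

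*Note.* Theorems 2 and 4 use only (3), so they also hold for steepest descent.

We turn to the examples. They are built in three stages: a long curve in a small ball, a function without critical points which increases slowly along the curve, and a narrow valley which holds the iterates near it. Winding valleys are a familiar device in lower bounds [10]. The curve is a finite version of Whitney's arc [11], with the cubes taken in the order of Lebesgue's space-filling curve. The use of a sum of functions of one variable to produce many critical values is due to Grinberg [14].

From now on $d\ge2$ and $e=(1,\dots,1)/\sqrt d$. The integer $J\ge2$ is a parameter, and **no constant depends on $J$**.

**Lemma 1.** There are numbers $T\asymp2^{dJ}$ and $\ell$, with $20\le T\le\ell^2$, $\ell\le CT$ and

$$\ell\asymp J\sqrt T\quad(d=2),\qquad\ell\asymp\sqrt T\quad(d\ge3), \tag{9}$$

and a curve $\gamma:[0,T]\to\mathbb R^d$ with the following properties. Its unit neighbourhood lies in a ball of radius $\ell$. Its derivative is bounded by $C$ and has Lipschitz constant $C$. For all $s>t$ and $\lambda\ge0$,

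$$\|\gamma(s)-\gamma(t)+\lambda e\|\ge c\min\{s-t,\sqrt{s-t}\}. \tag{10}$$

*Proof.* Put $b=2^d$, $g_n=b^{n/2}$, $L_0=A_0=0$ and

$$L_{n+1}=2L_n+g_n,\qquad A_{n+1}=bA_n+L_{n+1},\qquad B_n=A_{n+1}-2A_n.$$

For $n\ge1$ we have $L_n=n2^{n-1}$ if $d=2$, and $L_n\asymp b^{n/2}$ if $d\ge3$. Since $A_n=\sum_{i=1}^nb^{n-i}L_i$, it follows that $b^{n-1}\le A_n\le Cb^n$. Also $g_n\le B_n\le Cg_n^2$ for all $n\ge0$.

Call $[0,L_J]$ the interval of rank $J$. Divide each interval of rank $n+1$ into two closed intervals of rank $n$, of length $L_n$, and a gap of length $g_n$ between them. The intervals of rank 0 are points.

Define a function $a$ on the line by $a(0)=0$, by $a'=1$ outside the gaps, and by

$$a'(\xi)=1+4(B_n-g_n)g_n^{-2}\operatorname{dist}(\xi,\text{ends of the gap})$$

in a gap of length $g_n$. Then $a'\ge1$, and $a'$ has Lipschitz constant $C$. The increment of $a$ is $B_n$ over such a gap, and $A_n$ over an interval of rank $n$. On an interval of rank $n+1$ we have $a'\le Cg_n$. Put

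$$\Phi(x)=\sum_{i=1}^d2^{i-1}a(x_i).$$

A cube of rank $n$ is a product of $d$ intervals of rank $n$. On it $\Phi$ ranges over an interval of length $(b-1)A_n$, from the value at the lower corner to the value at the upper corner.

A cube of rank $n+1$ contains $b$ cubes of rank $n$. Number them by $\sum2^{i-1}\xi_i$, where $\xi_i$ is 0 or 1 according as the $i$-th factor is the left or the right interval. Raising the number by one raises $\Phi$ at the lower corner by $A_n+B_n$. So if $P$ is the upper corner of one of these cubes and $P'$ is the lower corner of the next, then

$$\Phi(P')-\Phi(P)=A_n+B_n-(b-1)A_n=L_{n+1}.$$

Call $[\Phi(P),\Phi(P')]$ a link of rank $n$. The links of all ranks have lengths at least 1 and tile $[0,(b-1)A_J]$. Their ends are the values of $\Phi$ at the cubes of rank 0, and these values are distinct.

On a link let $y(t)$ move affinely from $P$ to $P'$. Define $\gamma(t)=y(t)+\sigma(t)e$ by the equation $\Phi(\gamma(t))=t$. Since $\sigma$ vanishes at the ends of the link, we obtain a continuous curve. On each link $\|y'\|\le\sqrt d$ and

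$$\sigma'=\frac{1-(\nabla\Phi,y')}{(\nabla\Phi,e)}.$$

All components of $\nabla\Phi$ are at least 1. On the set of such vectors the right side is a bounded Lipschitz function of $\nabla\Phi$. Hence on each link $\gamma'$ is bounded by $C$ and has Lipschitz constant $C$.

Consider a link of rank $n$, and let $k$ be the position of the digit which changes from 0 to 1. Then

$$P'_k-P_k=g_n,\qquad P'_i-P_i\le-L_n\quad(i\ne k). \tag{11}$$

Consequently $y(t)-\sqrt d\,g_ne\le P$ and $y(t)+\sqrt d\,g_ne\ge P'$ in every coordinate. By the monotonicity of $\Phi$, $|\sigma|\le\sqrt d\,g_n$. As $y(t)$ lies in a cube of rank $n+1$, we get

$$\|\nabla\Phi(\gamma(t))\|\le Cg_n\quad\text{on a link of rank }n. \tag{12}$$

We now verify (10). Put $v=\gamma(s)-\gamma(t)+\lambda e$. If $s$ and $t$ belong to the same link, then for $i\ne k$ we have by (11)

$$v_k-v_i\ge\frac{g_n+L_n}{L_{n+1}}(s-t)\ge\frac{s-t}2,$$

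which suffices.

Suppose they belong to different links, and let $n$ be the smaller of the two ranks. If $n\ge1$, the range of $\Phi$ on a whole cube of rank $n$ lies between the links, so $s-t\ge(b-1)A_n\ge g_n^2/2$. Thus for every $n\ge0$, (12) shows that $\|\nabla\Phi\|\le C(1+\sqrt{s-t})$ at one of the points $\gamma(s)$, $\gamma(t)$. By monotonicity,

$$\Phi(\gamma(t)+v)\ge s,\qquad\Phi(\gamma(s)-v)\le t.$$

Expanding $\Phi$ about the point with the smaller gradient, we find

$$s-t\le C(1+\sqrt{s-t})\|v\|+C\|v\|^2,$$

and (10) follows.

It remains to remove the corners. Put $T=(b-1)A_J-1$ and replace $\gamma$ on $[0,T]$ by $\gamma_\eta(t)=\eta^{-1}\int_t^{t+\eta}\gamma$, where $\eta$ is a small constant. Its derivative is bounded by $C$ and has Lipschitz constant $C/\eta$. Since $\|\gamma_\eta-\gamma\|\le C\eta$, inequality (10) persists, with half the constant, for $s-t\ge\sqrt\eta$.

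If $s-t<\sqrt\eta$, the interval $(t,s+\eta)$ contains at most one end of a link. Call it $t_0$; if there is none, let $t_0$ be any point of the interval. The quotient $(\gamma_\eta(s)-\gamma_\eta(t))/(s-t)$ is an average of $\gamma'$ over this interval. It is therefore within $C\sqrt\eta$ of a convex combination of $\gamma'(t_0-0)$ and $\gamma'(t_0+0)$. Every such combination is a limit of difference quotients of $\gamma$ over shrinking intervals, so its distance from the ray $\{-\lambda e:\lambda\ge0\}$ is at least $c$. For small $\eta$ this proves (10) for $\gamma_\eta$.

The curve lies within distance $CL_J$ of the origin. We take for $\ell$ a sufficiently large constant multiple of $L_J$.

The next lemma uses the convex envelope formula of Azagra, Le Gruyer and Mudarra [15] for extending a function together with its gradient. We modify it so that the extension increases in the direction $e$.

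**Lemma 2.** For the curve of Lemma 1 there are a constant $\mu>0$ and a function $F$ on $\mathbb R^d$, whose gradient has Lipschitz constant $C$, such that

$$F(\gamma(t))=t,\qquad\|\nabla F(\gamma(t))\|\le C,$$

and for all $x$

$$(\nabla F(x),e)\ge\mu,\qquad|F(x)-\mu(e,x-\gamma(0))|\le CT.$$

*Proof.* By (10), $\|\gamma'+\lambda e\|\ge c$ for all $\lambda\ge0$. Hence $\|\gamma'\|\ge c$, and the unit tangent $\tau$ satisfies $\|\tau+e\|\ge c$. Since $(\tau+e,\tau)=(\tau+e,e)=\frac12\|\tau+e\|^2$, the vector

$$p(t)=\frac{\tau+e}{(\tau+e,\gamma')}$$

is bounded and Lipschitz, with $(p,\gamma')=1$ and $(p,e)=1/\|\gamma'\|\ge c$. Put

$$P_t^\pm(x)=t+(p(t),x-\gamma(t))\pm K\|x-\gamma(t)\|^2.$$

We claim that for a small constant $\mu$ and a large constant $K$,

$$P_s^-(x)\le P_t^+(x+\lambda e)-\mu\lambda\quad\text{for all }s,\ t,\ x\text{ and all }\lambda\ge0. \tag{13}$$

Write $u=x-\gamma(s)$, $v=x+\lambda e-\gamma(t)$, $z=\|u\|+\|v\|$ and $\Delta=|s-t|$. Then $v-u=\gamma(s)-\gamma(t)+\lambda e$. It is enough to prove that

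$$X:=s-t+(p(s),u)-(p(t),v)+\mu\lambda\le Cz^2.$$

First let $\Delta\le\eta$, where $\eta\le1$ is a small constant. By (10), $\Delta\le C\|\gamma(s)-\gamma(t)\|\le C(z+\lambda)$. Therefore

$$\begin{aligned}X&=\big[s-t-(p(t),\gamma(s)-\gamma(t))\big]+(p(s)-p(t),u)-\lambda\big[(p(t),e)-\mu\big]\\&\le C\Delta(z+\lambda)-(c-\mu)\lambda.\end{aligned}$$

Choose $\eta$ and $\mu$ so that $2C\eta+\mu\le c$ here. If $\lambda>z$, then $X\le0$. If $\lambda\le z$, then $\Delta\le Cz$ and $X\le Cz^2$.

Now let $\Delta>\eta$. Since $\lambda\le z+C\Delta$, after decreasing $\mu$ we have $X\le s-t+\Delta/2+Cz$. If $s<t$, this is at most $-\eta/2+Cz\le C'z^2$. If $s>t$, then (10) gives $z\ge c\sqrt{\eta\Delta}\ge c\eta$, so both $\Delta$ and $z$ are at most $Cz^2$. This proves (13).

Put $E^\pm(x)=\mu(e,x-\gamma(0))\pm C'T$. We have $\|\gamma(t)-\gamma(0)\|\le CT$, so for a large constant $C'$ completing the square gives $P_s^-\le E^+$ and $E^-\le P_t^+$. Define

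$$U(x)=\min\Big\{E^+(x),\ \inf_{t,\ \lambda\ge0}\big[P_t^+(x+\lambda e)-\mu\lambda\big]\Big\}.$$

The function $U-K\|x\|^2$ is concave, and $U(x-\lambda e)+\mu\lambda\le U(x)$ for $\lambda\ge0$.

Call a function admissible if it does not exceed $U$ and becomes convex when $K\|x\|^2$ is added. The function $E^-$ is admissible, and by (13) so are all the $P_s^-$. Let $F$ be the supremum of the admissible functions. It is itself admissible, and so are

$$F(x-\lambda e)+\mu\lambda\quad(\lambda\ge0),\qquad\tfrac12\big[F(x+y)+F(x-y)\big]-K\|y\|^2\quad(y\in\mathbb R^d).$$

Both are therefore at most $F(x)$. The second inequality shows that $F-K\|x\|^2$ is concave. As $F+K\|x\|^2$ is convex, $F$ has a gradient with Lipschitz constant $2K$. The first inequality gives $(\nabla F,e)\ge\mu$. Finally, $E^-\le F\le E^+$ and $P_t^-\le F\le P_t^+$, whence $F(\gamma(t))=t$ and $\nabla F(\gamma(t))=p(t)$.

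**Lemma 3.** Let $T$ and $\ell$ be as in Lemma 1. There are constants $R_0$ and $C_1$ such that, whenever $T/\ell^2\le\Lambda\le1$, one can find $f\in C^\infty(\mathbb R^d)$ and a point $x^0$ with the following properties.

(i) The gradient $h$ has Lipschitz constant $R_0/4$.

(ii) $f(x)\asymp\Lambda\|x\|^2$ everywhere, and $f$ equals $Q(x)=C_1\Lambda\|x\|^2$ outside the shell $\ell\le\|x\|\le7\ell$.

(iii) $\|h\|\ge c$ in the shell, and (C) holds with $r=c/(\Lambda\ell^2)$.

(iv) For any steps $0<\alpha_k\le2/R_0$, the point $x^n$ lies in the shell as long as $\sum_{k<n}\alpha_k\le cT$.

*Proof.* Translate the curve so that its unit neighbourhood lies in the ball $\|x-4\ell e\|\le\ell$. By Lemma 2 and the bound $\ell\le CT$, we can choose $C_1\ge1$ such that $|F|\le C_1T\le C_1\Lambda\ell^2$ for $\|x\|\le7\ell$.

We first join $F$ to $Q$. Take smooth functions $\chi_1$, $\chi_2$ with values in $[0,1]$. Let $\chi_1$ equal 1 on $[0,1]$ and 0 on $[3/2,\infty)$. Let $\chi_2$ equal 1 on $[3,5]$, vanish outside $[2,6]$, and be monotone on $[2,3]$ and on $[5,6]$. Put

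$$\chi(x)=\chi_1\big(\|x-(x,e)e\|/\ell\big)\,\chi_2\big(\|x\|/\ell\big)$$

for $(x,e)>0$, and $\chi=0$ elsewhere. On its support $(x,e)\ge\ell$, so $\chi$ is smooth. It equals 1 on the unit neighbourhood of the curve. Set

$$f_1=Q+\chi\cdot(F+16C_1\Lambda\ell^2-Q).$$

On the support of $\chi$ the bracket is $O(\ell^2)$ and its gradient is $O(\ell)$. The derivatives of $\chi$ of order $k$ are $O(\ell^{-k})$. Thus $\nabla f_1$ has Lipschitz constant $C$. Also $\frac13Q\le f_1\le5Q$.

The bracket is positive for $\|x\|\le3\ell$ and negative for $5\ell\le\|x\|\le7\ell$, so its product with $(\nabla\chi,e)$ is non-negative. Therefore on the support of $\chi$

$$(\nabla f_1,e)\ge\chi\mu+2(1-\chi)C_1\Lambda\ell\ge c,$$

because $\Lambda\ell\ge T/\ell\ge c$. Elsewhere $f_1=Q$. Hence $\|\nabla f_1\|\ge c$ for all $\|x\|\ge\ell$.

Next we make the valley. Where $0\le F(x)\le T$, put $q(x)=x-\gamma(F(x))$ and $W=\|q\|^2$. For $w\le1/2$ consider the tube

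$$\Omega=\{x:\ 0\le F(x)\le T,\ \|q(x)\|\le2w\}.$$

In it $f_1-F$ is constant and $\|\nabla F\|\le C_0$, where $C_0$ does not depend on $w$. Write $\gamma'$ for $\gamma'(F(x))$. The function $F$ has the same value at $x$ and at $\gamma(F(x))$, and $(\nabla F,\gamma')=1$ on the curve. Hence in $\Omega$

$$(\nabla F,q)=O(\|q\|^2),\qquad(\nabla F,\gamma')=1+O(\|q\|).$$

Since $\nabla W=2q-2(q,\gamma')\nabla F$, taking scalar products with $\gamma'$ and with $q$ gives, for small $w$,

$$(\nabla W,\gamma')=O(w^2),\qquad\|\nabla W\|\ge\|q\|. \tag{14}$$

Take a smooth $\psi:[0,\infty)\to[0,1]$ with $\psi(s)=1-s/2$ on $[0,1]$ and $\psi=0$ on $[3,\infty)$. Take a smooth $\chi_3$ with values in $[0,1]$, supported in $(0,T)$, equal to 1 on $[1,T-1]$, and with its first two derivatives bounded by $C$. Put $M=4(C_0+2)$ and

$$G=-Mw\,\chi_3(F)\,\psi(W/w^2)\ \text{ in }\Omega,\qquad G=0\ \text{ elsewhere}.$$

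By (14), $(\nabla G,\gamma')=O(Mw)$. Fix the constant $w$ so small that $|G|\le1/4$ and $(\nabla F+\nabla G,\gamma')\ge1/2$ in $\Omega$. Then $f_2=f_1+G$ has a gradient with Lipschitz constant $C$, and $\|\nabla f_2\|\ge c_2$ for $\|x\|\ge\ell$, with a constant $c_2\le1$.

Let $f$ be the sum of $Q$ and a mollification of $f_2-Q$. The latter function is supported in $2\ell\le\|x\|\le6\ell$. Choose the radius of mollification less than $\ell$, and so small that $|f-f_2|\le1/4$ and $\|h-\nabla f_2\|\le c_2/2$. Then (ii) and the first part of (iii) hold, and (i) holds for any sufficiently large constant $R_0$.

In the shell $f\le C\Lambda\ell^2$. Outside it $\|h\|^2=4C_1\Lambda f$, and $\Lambda\ge c/(\Lambda\ell^2)$. This proves the rest of (iii).

To prove (iv), put $x^0=\gamma(T-2)$ and

$$\Omega_0=\{x:\ 2\le F(x)\le T-1,\ \|q(x)\|\le w\}.$$

In $\Omega_0$ we have $\|h\|\le C$ and $\nabla G=\frac M{2w}\nabla W$. At the points of $\Omega_0$ where $\|q\|\ge w/2$, (14) gives

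$$(h,\nabla W)\ge\|\nabla W\|\,(M/4-C_0-1)\ge w/2. \tag{15}$$

Let $x^n\in\Omega_0$. If the constant $R_0$ is large enough, the segment from $x^n$ to $x^{n+1}$ lies in $\Omega$, and $\|q(x^{n+1})\|\le w$. When $\|q(x^n)\|\le w/2$, the last inequality holds because the step is short. Otherwise it follows from (15), which gives

$$W(x^{n+1})\le W(x^n)-\alpha_nw/2+C\alpha_n^2\le W(x^n).$$

Moreover $f(x^{n+1})\le f(x^0)$, and in $\Omega$ the function $f-F$ differs from a constant by at most $1/2$. Hence $F(x^{n+1})\le T-1$.

The sequence can thus leave $\Omega_0$ only by reaching $F<2$. Until then a step lowers $F$ by at most $C\alpha_n$. Since $\Omega_0$ lies in the shell, (iv) follows.

**Theorem 5.** For every $d\ge2$ there are positive constants $\nu_0$, $\kappa_0$, $c_0$ for which the following statements hold.

(a) Let $\nu=R\rho/\varepsilon\ge\nu_0$. There are a function $f\in C^\infty(\mathbb R^d)$ satisfying (A) and a point $x^0$ such that $\{f\le f(x^0)\}$ lies in a ball of radius $\rho$ and, for any steps $0<\alpha_n\le2/R$, we have $\|h(x^n)\|\ge\varepsilon$ whenever

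$$n\le\frac{c\nu^2}{\ln^2\nu}\quad(d=2),\qquad n\le c\nu^2\quad(d\ge3).$$

(b) Let $\kappa=R/r\ge\kappa_0$. There are a function $f\in C^\infty(\mathbb R^d)$ satisfying (A), (B), (C), with a unique minimum point $x^*$, and a point $x^0\ne x^*$ such that for any steps satisfying (2)

$$\mathcal L\ge c\,\frac{\sqrt\kappa}{\ln\kappa}\,D\quad(d=2),\qquad\mathcal L\ge c\sqrt\kappa\,D\quad(d\ge3).$$

(c) Let $\kappa\ge\kappa_0$, $0<m\le c_0R$ and $0<\alpha\le2/R$. There are a function $f$ satisfying (A), (B), (C), (E) and a point $x^0\ne x^*$ such that, with $\alpha_n=\alpha$,

$$\varphi(x^n)\ge c\,\varphi(x^0)\,e^{-CR\alpha\omega_dn}\quad\text{for all }n.$$

*Proof.* Changing the scales of $x$ and $f$ does not affect $\nu$, $\kappa$, $m/R$, $R\alpha_n$ or $\mathcal L/D$. We may therefore take $R=R_0$. We shall use the fact that $T$ and $\ell$ change by bounded factors when $J$ is raised by one.

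(a) By the same change of scales we may take $\varepsilon$ to be the lower bound for $\|h\|$ in (iii). Use Lemma 3 with $\Lambda=1$. By (ii) the set $\{f\le f(x^0)\}$ lies in a ball of radius $C\ell$. Take the largest $J$ for which this radius is at most $\rho$. Then $\ell\asymp\nu$ and $J\asymp\ln\nu$. By (iv), $\|h(x^n)\|\ge\varepsilon$ for $n\le cT$, and (9) gives the assertion.

(b) Take $\Lambda=T/\ell^2$, and the largest $J$ for which the constant $c/T$ in (iii) is at least the prescribed $r$. Then $T\asymp\kappa$ and $J\asymp\ln\kappa$. By (ii), $D\le C\ell$. By (iii) and (iv), $\mathcal L\ge cT$. It remains to use (9).

(c) Take $\Lambda=\max\{T/\ell^2,C_2m\}$, where $C_2$ is so large that (ii) implies (E). With $c_0=1/(C_2R_0)$ we have $\Lambda\le1$. Again take the largest $J$ for which (iii) gives (C) with the prescribed $r$. Then $\kappa\asymp\Lambda\ell^2$, and $J\asymp\ln\kappa$ because $T\le\Lambda\ell^2\le\ell^2$. By (9),

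$$\frac1T\asymp\frac1\kappa\max\Big\{1,\frac{C_2m\ell^2}T\Big\}\asymp\omega_d. \tag{16}$$

The function of Lemma 3 delays the method once. We now repeat the delay at every scale.

By (i), the map $x\mapsto x-\alpha h(x)$ is a bijection, and it multiplies the norm by a factor between $1/2$ and $3/2$. Outside the shell it is a contracting homothety. By (C) it multiplies $f$ by at most a fixed factor less than 1. So the two-sided orbit of the initial point of Lemma 3 comes from infinity and tends to 0.

Let $y$ be the last point of this orbit, before the initial point, with $\|y\|>7\ell$. Let $y'$ be the first point of the orbit with $\|y'\|\le\ell/2$. Then $\|y\|\le14\ell$ and $\|y'\|>\ell/4$. All points of the orbit from $y$ to $y'$ have norms between $\|y'\|$ and $14\ell$. By (iv), the number $N$ of steps from $y$ to $y'$ is at least $cT/\alpha$.

Put $\beta=\|y'\|/\|y\|$, so that $1/56<\beta<1/14$. Let $S$ be $\beta$ times an orthogonal map, chosen so that $Sy=y'$. Define

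$$\tilde f(x)=Q(x)+\sum_{k=-\infty}^{\infty}\beta^{2k}(f-Q)(S^{-k}x).$$

The terms are supported in disjoint shells. Near any $x\ne0$, therefore, $\tilde f$ coincides with one of the functions $\beta^{2k}f(S^{-k}x)$. It follows that $\tilde f\asymp\Lambda\|x\|^2$ and that $\tilde f$ satisfies (B), (C), (E). Its Hessian is bounded by $R_0/4$ away from 0 and its gradient is $O(\|x\|)$, so (A) holds as well.

The shells with $k\ge1$ lie in $\|x\|\le7\beta\ell<\|y'\|$. Those with $k\le-1$ lie in $\|x\|\ge\ell/\beta>14\ell$. Hence the method for $\tilde f$, started at $x^0=y$, also reaches $y'$ in $N$ steps. Since $\tilde f(Sx)=\beta^2\tilde f(x)$, the iteration commutes with $S$, and $x^{n+N}=Sx^n$. Thus $\tilde f(x^n)\ge c\,\beta^{2n/N}\tilde f(x^0)$, and (16) completes the proof.

**Corollary.** For fixed $\theta$, and in the ranges of the parameters given in Theorem 5, the orders in Theorems 2, 3 and 4 are exact. For every $d\ge3$ the orders $\nu^2$, $\sqrt\kappa$ and $1/\kappa$ of the dimension-free estimates are exact, the last even under (E).

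*Note.* Theorem 1 is also exact in order: take $F$ from Lemma 2, and the curve for $Z$. The function in (c) depends on $\alpha$, and is asserted to be infinitely differentiable only away from $x^*$. The lower bounds concern steps not exceeding $2/R$; we do not claim them for steepest descent.

The last case to consider is that of continuous time,

$$\frac{dx}{dt}=-h(x). \tag{17}$$

Here $\mathcal L$ and $D$ denote the length and the diameter of the trajectory.

**Theorem 6.** Let $d=2$ and let (A) hold. If $\nu=R\rho/\varepsilon\ge1$, a solution of (17) spends a time at most $C\nu^2/(R\ln^22\nu)$ at the points of a disc of radius $\rho$ where $\|h\|\ge\varepsilon$. If (B) and (C) also hold, then $\mathcal L\le CD\sqrt\kappa/\ln\kappa$. If (E) holds as well, then

$$\varphi(x(t))\le2\varphi(x(0))\,e^{-cR\omega_2t}.$$

For every $d\ge2$ the three statements of Theorem 5 hold for (17), with $n$ replaced by $Rt$ in (a), and $\alpha n$ replaced by $t$ in (c).

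*Proof.* Along a solution $df/dt=-\|h\|^2$. So the time spent in the disc with $s\le\|h\|<2s$ is at most $s^{-2}$ times the measure of the values taken there. For $s\le R\rho$, Theorem 1 gives (6), with $\theta=1$ and with $R$ times this time in place of $N_s$. The oscillation argument of Theorem 2 bounds the time with $\|h\|>R\rho$ by $6/R$.

Under (C) we have $-d\sqrt\varphi/dt\ge\sqrt{r/2}\,\|dx/dt\|$. The length after time $t$ is therefore at most $\|h(x(t))\|/r$, which replaces (8). Also $\varphi$ is halved within time $1/r$. With these substitutions the proofs of Theorems 2, 3 and 4 apply.

For the lower bounds, (15) shows that $dW/dt<0$ at the points of $\Omega_0$ with $\|q\|=w$. As before, $F$ cannot exceed $T-1$, and $|dF/dt|\le C$ in $\Omega_0$. Hence the solution starting at $\gamma(T-2)$ remains in $\Omega_0$ for a time $cT$. This replaces (iv) and gives (a) and (b).

For (c), take the points $y$ and $y'$ of this trajectory with $\|y\|=14\ell$ and $\|y'\|=\ell/2$, and form $\tilde f$ as before. The solution starting at $y$ satisfies $x(t+t_0)=Sx(t)$ with $t_0\ge cT$, and (16) gives the result.
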